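# Nearly Instance-Optimal Density Estimation in Uncertainty Propagation Problems Using an Adaptive Surrogate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability density function (PDF) of a quantity of interest is commonly computed from a surrogate model. The known error bound for splines requires a nonvanishing gradient, and it does not say how many model evaluations are really needed. We characterize this number for each quantity of interest separately, with no assumption on its critical points.

We consider scalar $C^{m+1}$ functions on $[0,1]^d$, a positive Lipschitz input density, and deterministic methods that guarantee a prescribed total variation error from a known bound on the derivatives of order $m+1$. Suppose that the function uses at most half of this bound. Then, up to logarithmic factors and a constant factor in the tolerance, the optimal cost is the size of the smallest dyadic partition whose local concentration functions add up to at most the tolerance. One greedy algorithm nearly attains this cost. If any such method, even one designed for the given function, guarantees error $\epsilon$ with $N$ evaluations, then the algorithm guarantees error $(1+\tau)\epsilon$ with at most $KN\log^K(2N/\epsilon)$ evaluations. Here $\tau>0$ is fixed, and $K$ depends only on $d$, $m$, $\tau$ and the input density.

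For uniform inputs and functions of type at most $k$, where $2\le k\le m$, we also find the sharp worst-case errors. They are $N^{-(m+1)/(kd)}$ for fixed sample points and $N^{-\min\{m/d,\,(m+1)/(k(d-1))\}}$ for adaptive ones. If $2\le d\le m+1$ and the second exponent attains the minimum, randomization cannot improve the latter rate.

## 1. Introduction

When the parameters $\alpha$ of a model are uncertain, each of its outputs $f(\alpha)$ is a random variable. A basic task of uncertainty quantification is to compute the PDF $p_f$ of such a quantity of interest. Every value of $f$ may require the solution of a differential equation. One therefore builds a surrogate from a few values and uses its PDF in place of $p_f$.

Ditkowski, Fibich and Sagiv [11] showed that a surrogate can have accurate moments and an inaccurate PDF. They also proved that splines of degree $m$ on a uniform grid of $N$ points in $[0,1]^d$ approximate $p_f$ with error $O(N^{-m/d})$, provided that $f\in C^{m+1}$ and $|\nabla f|$ is bounded away from zero. This excludes every $f$ with an interior extremum, including the one in their optics application. They left the general case open.

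The difficulty is visible in the one-dimensional formula
$$p_f(y)=\sum_{f(\alpha)=y}\frac{w(\alpha)}{|f'(\alpha)|},$$
where $w$ is the input density. A quadratic extremum produces a spike, and moving its value by $\delta$ changes $p_f$ by about $\sqrt\delta$ in $L^1$. In several dimensions the critical set can have any shape. Moreover, distant parts of the domain contribute to the same values of $y$, so their errors may cancel. The cost of the PDF thus depends on the individual function. This leads to two questions: *which property of $f$ determines the cost, and can one algorithm attain it for every $f$?*

We answer both, up to logarithmic factors, for deterministic methods that guarantee their accuracy from a known bound on the derivatives of order $m+1$. The relevant quantity on a cube $Q$ of side $h$ is
$$e_f(Q)=\sup_{y\in\mathbb R}\big|\{\alpha\in Q:\ |f(\alpha)-y|\le h^{m+1}\}\big|. \tag{1.1}$$
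For every $f\in C^{m+1}$ satisfying the bound, the PDF error of a spline-type surrogate is at most a constant times $\sum_Q e_f(Q)$ (Theorem 4.1).

Our main result is a converse, for functions that use at most half of the bound. Any set of sample points that determines the PDF to a given accuracy yields a dyadic partition, of nearly the same size, on which this sum is small. Consequently, greedy refinement according to (1.1) competes with every guaranteed deterministic method on each such $f$ (Theorems 4.5 and 4.6). The competitor may use any surrogate and may place its points with full knowledge of $f$.

We then compute sharp rates for critical points of finite type, with uniform inputs (Theorem 5.1). For example, take cubic surrogates and a class on which the gradient and the Hessian are never both small. No fixed grid retains the rate $N^{-3/d}$ uniformly over this class. Adaptive deterministic sampling restores that rate exactly when $d\le3$.

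Sec. 2 defines the problem, and Sec. 3 reviews related work. Sec. 4 presents the algorithm and its optimality. Sec. 5 treats critical points of finite type, and Sec. 6 discusses limitations and open questions. The proofs are in the appendices.

## 2. Settings and computational goals

Let $\Omega=[0,1]^d$, let $m\ge1$ be an integer, and put $r=m+1$. The input $\alpha$ has a known density $w$, positive and Lipschitz on $\Omega$. We write $\mathbb P(S)=\int_Sw$, and $|S|$ for the volume of $S$. The quantity of interest belongs to
$$\mathcal F=\{f\in C^{r}(\Omega):\ |f|_r\le1\},\qquad |f|_r=\max_{|\kappa|=r}\|\partial^\kappa f\|_\infty .$$
Any other known bound on $|f|_r$ reduces to this one by scaling $f$.

Let $\mu_{f,S}(B)=\mathbb P(S\cap f^{-1}(B))$ and $\mu_f=\mu_{f,\Omega}$. Errors are measured in the total variation norm $\|\cdot\|$. Thus $\|\mu_f-\mu_g\|=\|p_f-p_g\|_1$ whenever the PDFs exist.

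A deterministic method evaluates $f$ at points that may depend on earlier values. It is *guaranteed with tolerance $\epsilon$* if, whenever it stops on some $f\in\mathcal F$, its output $\nu$ satisfies $\|\mu_f-\nu\|\le\epsilon$. We count only evaluations of $f$.

**Definition 2.1.** A finite set $X\subset\Omega$ is an *$\epsilon$-certificate* for $f\in\mathcal F$ if there is a finite signed measure $\nu$ such that
$$\|\mu_g-\nu\|\le\epsilon\quad\text{for all }g\in\mathcal F\text{ with }g|_X=f|_X .$$
The smallest size of such a set is $\operatorname{opt}(f,\epsilon)$, which is infinite if there is none.

A method cannot distinguish functions that agree at its sample points. Hence every guaranteed method with tolerance $\epsilon$ uses at least $\operatorname{opt}(f,\epsilon)$ evaluations on $f$.

**Notation.** Cubes are closed and axis-parallel, and they are called disjoint if their interiors are. A cube $Q$ has side $h_Q$ and lowest corner $\alpha_Q$, and $tQ$ is its concentric dilate. Dyadic cubes arise from $\Omega$ by repeated splitting into $2^d$ equal cubes. The descendants of $Q$ after $j$ generations form $\mathcal D_j(Q)$.

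The local Lévy concentration function is
$$\mathcal L_Q(g,\delta)=\sup_y|\{\alpha\in Q:|g(\alpha)-y|\le\delta\}|,$$
so $e_g(Q)=\mathcal L_Q(g,h_Q^r)$. It satisfies
$$\mathcal L_Q(g,t\delta)\le\lceil t\rceil\mathcal L_Q(g,\delta),\qquad \mathcal L_Q(g_1,\delta)\le\mathcal L_Q\big(g_2,\delta+\|g_1-g_2\|_{L^\infty(Q)}\big). \tag{2.1}$$
Unless indicated otherwise, the constants $C,c>0$ depend only on $d$, $m$ and $w$.

## 3. Review of existing methods

### 3.1. Surrogate models

The closest earlier result is the spline bound of [11]. Sagiv subsequently proved convergence rates for densities computed from Legendre polynomial chaos [20], and stability estimates in the weaker Wasserstein distances [19].

Davydov [10] bounded the total variation distance between image measures by a power of the distance between the maps, assuming regularity of the output laws. For polynomials of log-concave inputs there is a dimension-free theory of this kind; see Kosov and Zhukova [15] and the references there. These estimates allow critical points, but they do not determine the number of evaluations that a given function requires.

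### 3.2. Statistical methods

Surrogates have been combined with kernel density estimators under smoothness assumptions on the output density [5]. Conditional Monte Carlo [16] and preintegration [14] attain fast rates when a suitable input variable can be integrated out. Their guarantees are probabilistic. Our instance-wise results do not compare with them, whereas the last assertion of Theorem 5.1 covers all randomized methods based on point values.

### 3.3. Adaptive methods

For the mean of $f$, the optimal deterministic error on $\mathcal F$ is of order $N^{-r/d}$, and adaptivity does not improve it [17]. Greedy refinement is classical in function approximation [4], and adaptive refinement is also used to locate a single level set [9].

The benchmark of Definition 2.1 follows work on Lipschitz integration [2] and on optimization with error certificates [1]. We know of no such result for densities. Our use of o-minimality to control the concentration of a polynomial was suggested by the stationary set method of Basu, Guo, Zhang and Zorin-Kranich [3].

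## 4. Density estimation with an adaptive surrogate

### 4.1. Accuracy of surrogate-based density estimation

Let $P_Q$ be the polynomial of total degree at most $m$ that interpolates $f$ at the $\binom{d+m}{d}$ points $\alpha_Q+h_Q\kappa/m$, $|\kappa|\le m$. For $f\in\mathcal F$, Taylor's theorem and (2.1) give
$$\|f-P_Q\|_{L^\infty(Q)}+h_Q\|\nabla(f-P_Q)\|_{L^\infty(Q)}\le Ch_Q^r,\qquad c\,e_f(Q)\le e_{P_Q}(Q)\le C\,e_f(Q). \tag{4.1}$$
Thus a fixed number of evaluations determines $e_f(Q)$ up to a constant factor.

**Theorem 4.1.** *Let $f\in\mathcal F$, let $Q\subset\Omega$ be a cube of side $h$, and let $g\in C^1(Q)$ satisfy*
$$\|f-g\|_{L^\infty(Q)}+h\|\nabla(f-g)\|_{L^\infty(Q)}\le Bh^r \tag{4.2}$$
*for some $B\ge1$. Then $\|\mu_{f,Q}-\mu_{g,Q}\|\le CB\,e_f(Q)$.*

*Proof.* See Appendix A. ∎

Condition (4.2) is the spline error bound used in [11]. If $\min|\nabla f|>0$, then $e_f(Q)=O(h^{d+m})$, and summing over a uniform grid recovers their $L^1$ rate.

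Each subcube of $Q$ chooses its own level $y$ in (1.1). Nevertheless, subdivision increases the total by at most a constant factor.

**Lemma 4.2.** *Let $f\in\mathcal F$ and let $Q$ be dyadic.*

1. *Every family of disjoint dyadic cubes $R\subset Q$ satisfies $\sum_R e_f(R)\le Ce_f(Q)$.*
2. *For every $j\ge0$, $\ \sum_{R\in\mathcal D_j(Q)}\mathcal L_R(f,2^{jm}h_R^r)\le Ce_f(Q)$.*

*Proof.* See Appendix A. ∎

### 4.2. The algorithm

By Theorem 4.1 and (4.1), we can fix $C_*=C_*(d,m,w)\ge\|w\|_\infty$ such that
$$\|\mu_{f,Q}-\mu_{P_Q,Q}\|\le C_*e_{P_Q}(Q)$$
for all $f\in\mathcal F$ and all $Q$. Define the indicator
$$\eta(Q)=\min\{\mathbb P(Q),\,C_*e_{P_Q}(Q)\}.$$

**Algorithm 1** (adaptive density estimation with tolerance $\epsilon$).

1. Set $\mathcal P=\{\Omega\}$ and compute $P_\Omega$.
2. While $\sum_{Q\in\mathcal P}\eta(Q)>\epsilon$, replace a cube with the largest $\eta$ by its $2^d$ children, and compute their interpolants.
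3. Return $\nu=\sum\mu_{P_Q,Q}$, summed over the cubes of $\mathcal P$ with $\eta(Q)<\mathbb P(Q)$.

An omitted cube contributes the error $\mathbb P(Q)$, and a retained cube contributes at most $C_*e_{P_Q}(Q)$. Hence $\|\mu_f-\nu\|\le\sum\eta(Q)$, and the algorithm is guaranteed. Cubes with constant $P_Q$ are omitted, so $\nu$ has a density.

### 4.3. Optimality of Algorithm 1

Theorem 4.1 adds up local errors. To show that little is lost in doing so, we must limit the cancellation between cubes.

**Lemma 4.3.** *Let $|f|_r\le\frac12$, let $0<\epsilon\le\frac12$, and let $X$ be an $\epsilon$-certificate for $f$. Let $\mathcal Q$ be a family of cubes in $\Omega$, with sides at least $h_*\in(0,1]$, whose doubles are disjoint and do not meet $X$. Then*
$$\sum_{Q\in\mathcal Q}e_f(Q)\le C\epsilon\log\frac1{\epsilon h_*}.$$

*Proof.* See Appendix B. ∎

A logarithmic loss in accuracy could be very expensive, since refinement achieves nothing where $f$ is constant. The next lemma shows that near-constancy is the only obstruction. Call a cube $R$ *$\lambda$-flat* if
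$$\operatorname{osc}_Rf:=\max_Rf-\min_Rf\le\lambda h_R^r.$$

**Lemma 4.4.** *For every $\lambda\in(0,1)$ there are $C_\lambda,c_\lambda>0$ with the following property. Let $f\in\mathcal F$, let $Q$ be dyadic, and let $\mathcal R_j$ consist of the cubes of $\mathcal D_j(Q)$ that lie in no $\lambda$-flat dyadic subcube of $Q$. Then*
$$\sum_{R\in\mathcal R_j}e_f(R)\le C_\lambda2^{-c_\lambda j}e_f(Q).$$

*Proof.* See Appendix C. ∎

An unsampled flat cube may hide an atom of the output law, so every method must pay for almost all of its probability. Together with the two lemmas, this gives our main result.

**Theorem 4.5.** *For every $\tau\in(0,1)$ there is $K=K(d,m,w,\tau)$ with the following property. Let $|f|_r\le\frac12$, let $0<\epsilon\le\frac12$, and suppose that $N=\operatorname{opt}(f,\epsilon)$ is finite. Then Algorithm 1 with tolerance $(1+\tau)\epsilon$ stops after at most*
$$KN\log^K(2N/\epsilon)$$
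*evaluations of $f$.*

*Proof.* See Appendix D. ∎

The same argument identifies the optimal cost. Let
$$\mathcal N(f,\epsilon)=\min\Big\{\#\mathcal P:\ \mathcal P\text{ is a dyadic partition of }\Omega,\ \sum_{Q\in\mathcal P}e_f(Q)\le\epsilon\Big\}.$$

**Theorem 4.6.** *Let $|f|_r\le\frac12$ and $0<\epsilon\le\frac12$. Then*
$$\operatorname{opt}(f,C\epsilon)\le C\mathcal N(f,\epsilon),\qquad \mathcal N(f,C\epsilon)\le C\operatorname{opt}(f,\epsilon)\log^C\frac{2\operatorname{opt}(f,\epsilon)}{\epsilon}.$$

*Proof.* See Appendix D. ∎

**Remark 4.7.** If $\nabla f\ne0$ almost everywhere, then $\sum_{Q\in\mathcal D_j(\Omega)}e_f(Q)\to0$ by dominated convergence. All these costs are then finite. This covers every nonconstant analytic $f$.

**Remark 4.8.** The perturbations in our lower bounds vanish near the sample points. Theorem 4.5 therefore remains true if the competing method also receives all derivatives of order at most $r$ at each of its points.

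## 5. Critical points of finite type

In this section $w\equiv1$. Fix an integer $k$ with $2\le k\le m$, and fix $A\ge2$. The class $\mathcal T_k$ of functions of *type at most $k$* consists of the $f\in\mathcal F$ such that
$$\max_{1\le|\kappa|\le m}|\partial^\kappa f(\alpha)|\le A,\qquad \max_{1\le|\kappa|\le k}|\partial^\kappa f(\alpha)|\ge\frac1A\qquad\text{for all }\alpha\in\Omega .$$
Their critical points need not be isolated.

Consider methods that use at most $N$ evaluations. Let $E_N^{\rm fix}$ and $E_N^{\rm ad}$ be the smallest worst-case errors on $\mathcal T_k$ of deterministic methods with fixed and with adaptive points, respectively. Let $E_N^{\rm ran}$ be the smallest worst-case expected error of adaptive randomized methods.

**Theorem 5.1.** *Let*
$$s=\min\Big\{\frac md,\ \frac{m+1}{k(d-1)}\Big\},$$
*with $s=m$ when $d=1$. For large $N$, with constants depending only on $d$, $m$ and $A$,*
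$$E_N^{\rm fix}\asymp N^{-\frac{m+1}{kd}},\qquad E_N^{\rm ad}\asymp N^{-s}.$$
*The first rate is attained by any surrogate that satisfies (4.2), with fixed $B$, on the cells of a uniform dyadic grid. The second is attained by Algorithm 1. If $2\le d\le m+1$, then also*
$$E_N^{\rm ran}\ge cN^{-\frac{m+1}{k(d-1)}}.$$

*Proof.* See Appendix E. ∎

For cubic surrogates and $k=2$, the exponents are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Nonvanishing gradient [11] | $3$ | $3/2$ | $1$ | $3/4$ |
| $\mathcal T_2$, fixed points | $2$ | $1$ | $2/3$ | $1/2$ |
| $\mathcal T_2$, adaptive points | $3$ | $3/2$ | $1$ | $2/3$ |

For $d=3,4$, the last row is optimal among randomized methods as well. For the mean, in contrast, randomization gains a factor $N^{-1/2}$ on $\mathcal F$ in every dimension [17].

## 6. Discussion

The cost of a guaranteed PDF is governed by the volume that $f$ concentrates, on each cube, within one interpolation error of a single value. The surrogate itself determines this volume up to a constant. Algorithm 1 is therefore non-intrusive and never needs to locate or classify critical points. Its error guarantee also passes to any measurable function of $f$, such as a phase modulo $2\pi$, because such maps do not increase total variation.

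The results have several limitations.

1. They concern the number of model evaluations. We have not analyzed arithmetic cost or carried out numerical experiments.
2. The constant $C_*$ in the stopping rule comes from o-minimality, and our proof gives no numerical value for it.
3. The constants depend on $d$, and the logarithmic exponent in Theorem 4.5 is not optimized. We do not know whether some algorithm achieves a constant ratio.
4. The output is scalar. Our proofs of Theorem 4.1 and Lemma 4.3 both use the order of the real line, and we leave joint densities open.

## Appendix A. Proof of Theorem 4.1 and Lemma 4.2

We decompose the cube into curves of bounded length along which the interpolant is the parameter. This reduces both statements to one dimension.

### Step 1. A one-dimensional estimate

For a locally Lipschitz function on a bounded open interval $I$, let $\|v\|_*=\sup_I|v|+\int_I|v'|$. For two such functions $v,W$ and every Borel $\varphi$ with $|\varphi|\le1$,
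$$\Big|\int_I\big[\varphi(y+v(y))-\varphi(y)\big]W(y)\,dy\Big|\le2\|v\|_*\|W\|_*. \tag{A.1}$$
This is a bound on the total variation of a measure, so it suffices to take $\varphi$ continuous. If $\Phi'=\varphi$, the bracket equals
$$\big[\Phi(y+v)-\Phi(y)\big]'-\varphi(y+v)\,v'.$$
Integrating the first term by parts and using $|\Phi(y+v)-\Phi(y)|\le|v|$ gives (A.1).

### Step 2. Decomposition into curves

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use two published facts.

- The integral of a nonnegative semialgebraic function over some of its variables is finite on a definable set of the remaining variables, and it is definable there. This is [8], applied to the region under the graph.
- Definability is preserved by arithmetic operations, composition and infima. For a definable family of functions of one real variable, the line splits into a uniformly bounded number of points and open intervals, on each of which the function is $C^1$ and monotone. Similarly, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components [12].

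Let $P$ be a polynomial of degree at most $m$, and put $M=\mathcal L_{[0,1]^d}(P,1)$. A triple $(I,\gamma,q)$ is *admissible* if:

- $I$ is a bounded open interval;
- $\gamma:I\to[0,1]^d$ is a $C^1$ curve of length at most $d$, with $P(\gamma(y))=y$;
- $q:I\to[0,M]$ is $C^1$ and monotone.

**Lemma A.1.** *For every bounded Borel function $H$ on $[0,1]^d$,*
$$\Big|\int_{[0,1]^d}H\Big|\le CM\sup|H|+C\sup_{(I,\gamma,q)}\Big|\int_IH(\gamma(y))\,q(y)\,dy\Big|,$$
*where the supremum is over admissible triples, and $C$ depends only on $d$ and $m$.*

*Proof.* If $P$ is constant, then $M=1$ and the first term suffices. Otherwise, after relabeling coordinates, write $\alpha=(t,x)$ with $\partial_tP\not\equiv0$.

For $1\le l\le m$, let $U_l$ consist of the points of $(0,1)^d$ at which $\partial_tP\neq0$ and $t$ is the $l$-th smallest root in $(0,1)$ of $P(\cdot,x)=P(t,x)$. These sets partition the cube up to a null set, so it suffices to treat one of them.

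The map $T(t,x)=(P(t,x),x)$ is injective on $U_l$. It sends Lebesgue measure on $U_l$ to a measure with density $a(y,x)$, equal to $1/|\partial_tP\circ T^{-1}|$ on $T(U_l)$ and zero elsewhere. This density is semialgebraic jointly in $(y,x)$ and the coefficients of $P$. Put $p(y)=\int a(y,x)\,dx$, redefined as zero on the null set where it is infinite.

When $p(y)>0$, let $z\mapsto\xi(y,z)$ be the inverse Rosenblatt transform [18], which sends the uniform law on $(0,1)^{d-1}$ to the law with density $a(y,\cdot)/p(y)$. Its components are generalized inverses of successive conditional distribution functions. These distribution functions are ratios of integrals of $a$, so $\xi$ is definable jointly in $y$, $z$ and the coefficients of $P$.

Set $\Psi(y,z)=T^{-1}(y,\xi(y,z))$, with value $0$ wherever this is undefined. When $d=1$, the variables $x$ and $z$ are absent. Then
$$\int_{U_l}H=\int\!\!\int H(\Psi(y,z))\,p(y)\,dy\,dz, \tag{A.2}$$
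and $P(\Psi(y,z))=y$ almost everywhere with respect to $p(y)\,dy\,dz$.

Every interval of length one has $p$-mass at most $M$. Each of the at most $C$ components of $\{p>M\}$ therefore has length at most one. Hence this set contributes at most $CM\sup|H|$ to (A.2).

For each $z$, consider the set where $0<p(y)\le M$ and $P(\Psi(y,z))=y$. Up to finitely many points, it is a union of at most $C$ bounded open intervals on which $p$ and all coordinates of $\Psi(\cdot,z)$ are $C^1$ and monotone. A curve in the unit cube with monotone coordinates has length at most $d$. Each interval thus gives an admissible triple, and the lemma follows from (A.2). ∎

### Step 3. Proof of Theorem 4.1

The *normalization* of a function $g$ on $Q$ is
$$\tilde g(x)=h^{-r}g(\alpha_Q+hx),\qquad x\in[0,1]^d.$$
It preserves the size of the derivatives of order $r$. Take $P=\tilde P_Q$. By (4.1), $h^dM\le Ce_f(Q)$, and $u=\tilde g-P$ satisfies $\|u\|_{C^1}\le CB$.

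For $|\varphi|\le1$, apply Lemma A.1 to
$$H(x)=\big[\varphi(P(x)+u(x))-\varphi(P(x))\big]\,w(\alpha_Q+hx).$$
Along an admissible curve, the integral has the form (A.1), with $v=u\circ\gamma$ and $W=q\cdot w(\alpha_Q+h\gamma)$. Since $\|v\|_*\le CB$ and $\|W\|_*\le CM$, we get $|\int H|\le CBM$. Undoing the normalization gives
$$\|\mu_{g,Q}-\mu_{P_Q,Q}\|\le CB\,e_f(Q).$$
The same bound holds with $f$ in place of $g$, and the triangle inequality completes the proof. ∎

### Step 4. Proof of Lemma 4.2

Normalize $f$ on $Q$, so that $\tilde f=P+u$ with $\|u\|_{C^1}\le C$. For a subcube $R$ of relative generation $j$, put $\delta_R=2^{-jr}$ in part 1 and $\delta_R=2^{-j}$ in part 2. Choose arbitrary levels $y_R$, and let
$$S=\bigcup_R\{x\in R:\ |\tilde f(x)-y_R|\le\delta_R\}.$$
The cubes are disjoint, so it suffices to prove that $|S|\le CM$.

An admissible curve meets at most $C2^j$ cubes of generation $j$. Let $Y$ be the union of the intervals $[y_R-\delta_R,y_R+\delta_R]$ over the cubes of the family that it meets. In part 1, $|Y|\le C\sum_j2^{j-jr}\le C$. In part 2, $|Y|\le C2^j2^{-j}=C$.

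If $\gamma(y)\in S$, then $y+u(\gamma(y))\in Y$. Hence (A.1), with $\varphi=\mathbf 1_Y$ and $W=q$, gives
$$\int_I\mathbf 1_S(\gamma)\,q\le M|Y|+CM\le CM .$$
Lemma A.1 with $H=\mathbf 1_S$ now gives $|S|\le CM$. ∎

## Appendix B. Proof of Lemma 4.3

We test the perturbations of all cubes against one common frequency. The smoothing step is the one used in Esseen's concentration inequality [13].

Fix a smooth $\phi$ with $0\le\phi\le1$, equal to one on the unit cube and supported inside its double. Choose $b\in(0,1]$ with $b|\phi|_r\le\frac12$, and put
$$u_Q(\alpha)=\delta_Q\,\phi\Big(\frac{\alpha-\alpha_Q}{h_Q}\Big),\qquad \delta_Q=bh_Q^r,\qquad D_Q(y)=\mathbb P(f\le y<f+u_Q).$$
The function $D_Q$ is nonnegative, and
$$\widehat D_Q(\xi):=\int e^{i\xi y}D_Q(y)\,dy=\frac1{i\xi}\,\mathbb E\big[e^{i\xi(f+u_Q)}-e^{i\xi f}\big].$$

For any $\mathcal S\subset\mathcal Q$, the function $g=f+\sum_{Q\in\mathcal S}u_Q$ belongs to $\mathcal F$ and agrees with $f$ on $X$. Thus $\|\mu_g-\mu_f\|\le2\epsilon$. Since the supports of the $u_Q$ are disjoint,
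$$\Big|\sum_{Q\in\mathcal S}\widehat D_Q(\xi)\Big|\le\frac{2\epsilon}{|\xi|}.$$
For each $\xi$, apply this to the four subfamilies on which the real part, or the imaginary part, has a given sign. Using also $\sum_Q\int D_Q=\mathbb E\sum_Qu_Q\le1$, we obtain
$$\sum_{Q\in\mathcal Q}|\widehat D_Q(\xi)|\le\min\{1,\,8\epsilon/|\xi|\}. \tag{B.1}$$

Now fix $Q$ and write $\delta=\delta_Q$. By (2.1), there is $y_0$ such that
$$|\{\alpha\in Q:\ y_0\le f\le y_0+\delta/2\}|\ge c\,e_f(Q).$$
Since $u_Q=\delta$ on $Q$ and $w$ is bounded below, $D_Q\ge c\,e_f(Q)$ on $[y_0+\delta/2,\,y_0+\delta)$. The Fejér kernel
$$F_\delta(y)=\frac1{2\pi}\int_{-1/\delta}^{1/\delta}(1-\delta|\xi|)\,e^{i\xi y}\,d\xi$$
is nonnegative, and it is at least $c/\delta$ on $[-\delta,\delta]$. Therefore
$$e_f(Q)\le C\int D_Q(y)F_\delta(y-y_0)\,dy\le C\int_0^{1/\delta}|\widehat D_Q(\xi)|\,d\xi .$$
Summing over $Q$ and applying (B.1) gives
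$$\sum_Qe_f(Q)\le C\int_0^{1/(bh_*^r)}\min\{1,8\epsilon/\xi\}\,d\xi\le C\epsilon\log\frac1{\epsilon h_*}.\qquad∎$$

## Appendix C. Proof of Lemma 4.4

### Step 1. Two elementary inequalities

Let $P$ have degree at most $m$, with $\operatorname{osc}_RP\ge2\delta$. Then
$$\mathcal L_R(P,t\delta)\le4d\,t^{1/m}\mathcal L_R(P,\delta),\qquad0<t<1. \tag{C.1}$$

We use the ray argument of [6]. Given $y$, choose $\alpha_0\in R$ with $|P(\alpha_0)-y|\ge\delta$. On a ray from $\alpha_0$ within $R$, let $I$ be a component of $\{|P-y|<\delta\}$. Then $\sup_I|P-y|=\delta$. Let $E\subset I$ be the set where $|P-y|\le t\delta$. The Remez inequality
$$\sup_I|P-y|\le(4|I|/|E|)^m\sup_E|P-y|$$
gives $|E|\le4t^{1/m}|I|$. If $b$ is the distance from $\alpha_0$ to the far end of $I$, then
$$\int_Es^{d-1}ds\le|E|\,b^{d-1},\qquad \int_Is^{d-1}ds\ge|I|\,b^{d-1}/d.$$
Integration in polar coordinates proves (C.1).

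Next, let $\tilde f$ be the normalization of $f\in\mathcal F$ on a cube $R$, and put
$$J_R(x)=\max_{1\le|\kappa|\le m}|\partial^\kappa\tilde f(x)|.$$
If $x$ lies in a cube $S\subset[0,1]^d$ of side $s$, then
$$J_R(x)\le C\big(s^{-m}\operatorname{osc}_S\tilde f+s\big). \tag{C.2}$$
Indeed, by equivalence of norms on polynomials, the Taylor polynomial of degree $m$ at $x$ has oscillation at least $cs^mJ_R(x)$ on $S$. The remainder is at most $Cs^r$.

### Step 2. Cubes with large oscillation

By Lemma 4.2(1), we may assume that $j$ exceeds a constant depending on $\lambda$. Put $T=2^{j/4}$.

Suppose that $R\in\mathcal D_j(Q)$ has $\operatorname{osc}_Rf\ge Th_R^r$. Then $\operatorname{osc}_RP_R\ge Th_R^r/2$. By (4.1), (C.1) and (2.1),
$$e_f(R)\le Ce_{P_R}(R)\le CT^{-1/m}\mathcal L_R(P_R,Th_R^r/4)\le CT^{-1/m}\mathcal L_R(f,Th_R^r).$$
Since $T\le2^{jm}$, Lemma 4.2(2) bounds the total contribution of these cubes by $C2^{-j/(4m)}e_f(Q)$.

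### Step 3. The remaining cubes

Call a cube of $\mathcal R_j$ *bad* if Step 2 does not cover it. We may assume that bad cubes exist. Let $R\in\mathcal D_i(Q)$, with $i\le j/2$, contain a bad cube. Applying (C.2) to any such bad cube, whose relative side is $s\le2^{-j/2}$, gives
$$J_R\le Cs(T+1)\le C2^{-j/4}\quad\text{on every bad cube in }R. \tag{C.3}$$

By Taylor's theorem, all derivatives of orders $1,\dots,r$ of the normalization on $R$ are then bounded by $C$. Taking $R=Q$ shows that $\operatorname{osc}_Qf\le Ch_Q^r$. Hence $|Q|\le Ce_f(Q)$ by (2.1).

The cube $R$ is not $\lambda$-flat, so $|\nabla\tilde f|\ge\lambda/\sqrt d$ at some point. Because the second derivatives are bounded, $|\nabla\tilde f|\ge\lambda/(2\sqrt d)$ throughout one cube of $\mathcal D_l(R)$, where $l$ depends only on $\lambda$, $d$ and $m$. For large $j$, (C.3) shows that this subcube contains no bad cube.

Apply this for $i=0,l,2l,\dots$ up to $j/2$. The bad cubes have total volume at most
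$$(1-2^{-dl})^{\lfloor j/(2l)\rfloor}|Q|\le C_\lambda2^{-c_\lambda j}e_f(Q).$$
Since $e_f(R)\le|R|$ for every cube, the lemma follows. ∎

## Appendix D. Proof of Theorems 4.5 and 4.6

Let $X$ be an $\epsilon$-certificate of size $N=\operatorname{opt}(f,\epsilon)$, with associated measure $\nu$. Constant functions show that the empty set is not a certificate, so $N\ge1$. Put $L=\log(2N/\epsilon)$.

Fix $\rho\in(0,1)$. In Steps 1–3 we construct a dyadic partition $\mathcal P^*=\mathcal G\cup\mathcal B$ such that
$$\#\mathcal P^*\le C_\rho NL^{C_\rho},\qquad\sum_{Q\in\mathcal G}e_f(Q)\le\rho\epsilon,\qquad\sum_{Q\in\mathcal B}\mathbb P(Q)\le(1+\rho)\epsilon. \tag{D.1}$$

### Step 1. Isolating the sample points

Let $J$ be the smallest positive integer with $4^dN2^{-dJ}\|w\|_\infty\le\rho\epsilon/2$. Then $J\le C_\rho L$. Starting from $\Omega$, split every cube of generation less than $J$ whose triple meets $X$. Each generation has at most $4^dN$ cubes whose triples meet $X$, so the resulting partition has at most $CNJ$ cubes.

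Call a cube of this partition *free* if its triple does not meet $X$. The other cubes have generation $J$ and total probability at most $\rho\epsilon/2$. Put them in $\mathcal B$.

If $Q$ is free, the triple of its parent meets $X$. Consequently,
$$h_Q/2\le\operatorname{dist}_\infty(\alpha,X)\le9h_Q/2\qquad\text{for }\alpha\in2Q.$$
Free cubes whose doubles intersect thus have comparable sides, and each double meets at most $C$ others. We can therefore divide the free cubes into at most $C$ families with disjoint doubles. Lemma 4.3 gives
$$\sum_{Q\text{ free}}e_f(Q)\le C_\rho\,\epsilon L. \tag{D.2}$$

### Step 2. Flat cubes

We claim that for some $\lambda>0$, depending only on $\rho$, $d$, $m$ and $w$, every finite family of disjoint $\lambda$-flat cubes that do not meet $X$ has total probability at most $(1+\rho/2)\epsilon$.

Choose a smooth $\chi$, supported inside the unit cube, with $0\le\chi\le1$. Let $\chi_R$ be its rescaling to a cube $R$. Since $w$ is bounded above and below, we can arrange that $\mathbb P(\chi_R=1)\ge(1-\rho/4)\mathbb P(R)$ for every $R$.

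For each cube $R$ of the family, choose a number $y_R$ that is not an atom of $\nu$ and satisfies $|y_R-f|\le2\lambda h_R^r$ on $R$. This is possible because $\nu$ has at most countably many atoms. Set
$$g=f+\sum_R\chi_R\,(y_R-f).$$
Taking $s=\lambda^{1/r}$ in (C.2) gives $J_R\le C\lambda^{1/r}$. For $|\kappa|=r$, the Leibniz rule then yields
$$|\partial^\kappa g|\le(1-\chi_R)|\partial^\kappa f|+C_\rho\lambda^{1/r}\le1\quad\text{on }R,$$
provided that $\lambda$ is small enough. Thus $g\in\mathcal F$ and $g=f$ on $X$.

The finite set of the numbers $y_R$ has $\nu$-measure zero, so
$$(1-\rho/4)\sum_R\mathbb P(R)\le\|\mu_g-\nu\|\le\epsilon.$$
This proves the claim.

### Step 3. Refining the free cubes

Partition each free cube into its maximal $\lambda$-flat dyadic subcubes of relative generation at most $j$, together with the family $\mathcal R_j$ of Lemma 4.4. Put the former in $\mathcal B$ and the latter in $\mathcal G$. By Lemma 4.4 and (D.2),
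$$\sum_{R\in\mathcal G}e_f(R)\le C_\rho2^{-c_\lambda j}\epsilon L.$$
The smallest $j$ for which the right-hand side is at most $\rho\epsilon$ satisfies $2^{jd}\le C_\rho L^{C_\rho}$. Together with Steps 1 and 2, this proves (D.1).

### Step 4. Comparison with the greedy partition

Let $n=\#\mathcal P^*$ and $\theta=\rho\epsilon/n$. Consider any family of disjoint dyadic cubes. At most $n$ of its members strictly contain a cube of $\mathcal P^*$. Each of the others lies in a cube of $\mathcal P^*$. Since $\eta(Q)\le\min\{\mathbb P(Q),Ce_f(Q)\}$, Lemma 4.2(1) and (D.1) show that these other members satisfy
$$\sum\eta(Q)\le(1+C_1\rho)\epsilon, \tag{D.3}$$
where $C_1$ does not depend on $\rho$. Choose $\rho=\tau/(C_1+1)$.

If every cube in the algorithm's current partition has $\eta\le\theta$, then the sum of its indicators is at most
$$n\theta+(1+C_1\rho)\epsilon=(1+\tau)\epsilon,$$
and the algorithm stops. Hence every cube that it splits has $\eta>\theta$.

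Such a cube has volume greater than $\theta/\|w\|_\infty$, so its generation is at most $C_\rho L$. By (D.3), each generation contains at most $n+2\epsilon/\theta=(1+2/\rho)n$ such cubes. There are therefore at most $C_\rho nL$ splits, each costing at most $2^d\binom{d+m}{d}$ evaluations. This proves Theorem 4.5. ∎

### Step 5. Proof of Theorem 4.6

The second inequality follows from (D.1) with $\rho=\frac12$, because $e_f(Q)\le|Q|\le C\,\mathbb P(Q)$ on $\mathcal B$.

For the first, take a partition attaining $\mathcal N(f,\epsilon)$, and let $X$ be the set of its interpolation points. Every $g\in\mathcal F$ that agrees with $f$ on $X$ has the same interpolants. Hence
$$\Big\|\mu_g-\sum_Q\mu_{P_Q,Q}\Big\|\le C_*\sum_Qe_{P_Q}(Q)\le C\epsilon,$$
and $X$ is a $C\epsilon$-certificate. ∎

## Appendix E. Proof of Theorem 5.1

In this appendix, constants may also depend on $A$.

### Step 1. Bounds on the concentration

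Let $f\in\mathcal T_k$. Its derivatives of orders $1,\dots,k+1$ are bounded. Hence $\Omega$ splits into dyadic cubes $U$ of a fixed side $h_0$ with the following property. For each $U$ there are $l\in\{1,\dots,k\}$ and a spherical cap of radius $c$ such that
$$c\le|\partial_\xi^lf|\le C\quad\text{on }U,\text{ for all directions }\xi\text{ in the cap}.$$
By equivalence of norms on homogeneous polynomials, the cap contains a set $\Xi$ of at most $C$ directions such that $|\nabla^jf|\le C\max_{\xi\in\Xi}|\partial_\xi^jf|$ for $1\le j\le l$.

If $|G^{(l)}|\ge c$ on an interval, then $|\{|G-y|\le\delta\}|\le C\delta^{1/l}$ by the van der Corput sublevel estimate [7]. Integrating over parallel lines gives, for $Q\subset U$ of side $h$,
$$e_f(Q)\le Ch^{d-1+r/k}. \tag{E.1}$$

For $\alpha\in U$ and $\xi\in\Xi$, let $G$ be the restriction of $f$ to the chord of $U$ through $\alpha$ in direction $\xi$. Let $Z$ consist of the endpoints of the chord and the zeros of $G',\dots,G^{(l-1)}$. By Rolle's theorem, $\#Z\le C$. Write $t_\xi$ for the distance to $Z$ along the chord. We claim that
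$$t_\xi|G^{(j+1)}|\le C|G^{(j)}|,\qquad1\le j<l. \tag{E.2}$$

We argue by downward induction on $j$. On the interval of radius $t_\xi/2$ about the point, $|G^{(j+1)}|$ varies by at most a constant factor. For $j+1=l$ this holds by the choice of the cap. Otherwise it follows by integrating the logarithmic derivative bound (E.2) for $j+1$. On this interval $G^{(j)}$ is monotone and does not vanish, which gives (E.2) for $j$.

Let $t(\alpha)=\min_{\xi\in\Xi}t_\xi(\alpha)$. Fubini's theorem gives $|\{t\le\sigma\}|\le C\sigma$. By (E.2),
$$t^{j-1}|\nabla^jf|\le C|\nabla f|\quad(1\le j\le l),\qquad|\nabla f|\ge ct^{l-1}\ge ct^{k-1}.$$
Taylor's theorem, with remainder controlled by $\nabla^{l+1}f$, now shows that $|\nabla f-\nabla f(\alpha)|\le\frac12|\nabla f(\alpha)|$ at the points of $U$ within distance $ct(\alpha)$ of $\alpha$.

Put $t_Q=\sup_Qt$. For dyadic cubes of side $h\le h_0$, we conclude that
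$$e_f(Q)\le Ch^{d+m}t_Q^{1-k}\ \text{ if }t_Q\ge Ch,\qquad\#\{Q:t_Q\le\sigma\}\le C\min\{1,\sigma\}h^{-d}. \tag{E.3}$$

### Step 2. Upper bounds

On a uniform grid, use (E.1) for the cubes with $t_Q\le Ch$, and group the others dyadically by $t_Q$. By (E.3),
$$\sum_Qe_f(Q)\le Ch^{r/k}+Ch^{r+1-k}\log(2/h)\le Ch^{r/k},$$
since $r+1-k-r/k=(r-k)(1-1/k)>0$. Theorem 4.1 gives the upper bound for fixed points.

For $0<\theta<\frac12$, let $n(\theta)$ be the number of dyadic cubes with $e_f(Q)>\theta$. By (E.1), their sides are at least $h_1=c\theta^{1/(d-1+r/k)}$. By (E.3),
$$n(\theta)\le C+C\sum_{h\ge h_1}\Big[h^{1-d}+h^{-d}\min\big\{1,(h^{d+m}/\theta)^{1/(k-1)}\big\}\Big],$$
where $h$ runs over dyadic sides.

The first terms sum to at most $Ch_1^{1-d}$ if $d\ge2$, and to at most $C\log(1/\theta)$ if $d=1$. Let $h_2=\theta^{1/(d+m)}$. The second terms with $h\ge h_2$ sum to at most $Ch_2^{-d}$. Those with $h_1\le h<h_2$ form a geometric sequence whose end terms have orders $h_2^{-d}$ and $h_1^{r/k-d}$. If its ratio is one, the resulting logarithm is absorbed by $h_1^{1-d}$, because $r/k>1$. In all cases,
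$$n(\theta)\le C\big(h_2^{-d}+h_1^{1-d}\big)\le C\theta^{-1/(1+s)}.$$

After at most $n(\theta/C)$ splits, Algorithm 1 has either stopped or reached a partition with $\max\eta\le\theta$. The indicators of that partition sum to at most $C\theta^{s/(1+s)}$. The algorithm therefore reaches tolerance $\epsilon$ within $C\epsilon^{-1/s}$ evaluations.

### Step 3. Deterministic lower bounds

We use the classical method of hidden bumps [17]. Let $\phi$ be smooth, with $0\le\phi\le1$, supported in $[\frac14,\frac34]^d$ and equal to one on $[\frac38,\frac58]^d$. On a dyadic grid of side $h$, put
$$u_Q=\delta\,\phi\big((\alpha-\alpha_Q)/h\big),\qquad\delta=bh^r,$$
with $b$ so small that all derivatives of $u_Q$ of order at most $r$ are bounded by $\frac14$.

Let $f_a=(\alpha_1-a)^k/k!$, where $a\in[0,1]$. Adding any collection of the $u_Q$ to $f_a$, or to $\alpha_1$, gives a member of $\mathcal T_k$. If $Q$ is centered on $\{\alpha_1=a\}$ and $h$ is small, then
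$$\mathbb P(f_a\le\delta/2<f_a+u_Q)\ge ch^{d-1}\delta^{1/k}, \tag{E.4}$$
because $\delta^{1/k}=o(h)$. Here $c$ does not depend on $b$. Call a cube *empty* if its interior contains no sample point.

*Fixed points.* Choose $2N\le h^{-d}\le CN$. In some layer of cubes perpendicular to the first axis, at least half of the cubes are empty. Let $\{\alpha_1=a\}$ be the middle of this layer, and add the bumps of its empty cubes to $f_a$. The data do not change. By (E.4), the distribution function at $\delta/2$ changes by at least $c\delta^{1/k}$. Hence $E_N^{\rm fix}\ge cN^{-r/(kd)}$.

*Adaptive points, $d\ge2$.* Choose $2N\le h^{1-d}\le CN$, fix a layer, and run the method on the corresponding $f_a$. At least half of the layer is empty. The same perturbation gives $E_N^{\rm ad}\ge cN^{-r/(k(d-1))}$.

*Adaptive points, $d\ge1$.* Choose $2N\le h^{-d}\le CN$ and run the method on $f=\alpha_1$. Obtain $g$ by adding the bumps of all empty cubes. The function $g$ increases in $\alpha_1$ and equals $f$ when $\alpha_1\in h\mathbb Z$. So the difference of distribution functions, $\mathbb P(f\le y<g)$, vanishes on $h\mathbb Z$. Its values at the midpoints of the layers sum to at least $ch^{-d}h^{d-1}\delta\ge ch^m$. Thus $\|\mu_f-\mu_g\|\ge ch^m$, and $E_N^{\rm ad}\ge cN^{-m/d}$.

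### Step 4. The randomized lower bound

We separate the output values of the different bumps, so that their effects cannot average out. The construction is a finite version of Whitney's example [21].

Let $n=d-1$, so that $1\le n<r$. Choose $h=2^{-J}$ with $4N\le h^{-n}\le CN$. For $1\le j\le J$, put
$$\omega_j=\frac1{32n(J-j+1)^2}.$$
Let $\beta_j(t)$ be the $j$-th binary digit of $t$, mollified with a smooth kernel of radius $\omega_j2^{-j}$. Define
$$\psi(\alpha)=\Delta\sum_{j=1}^J\sum_{i=1}^n2^{n(J-j)+i-1}\beta_j(\alpha_{i+1}),\qquad\Delta=b_0h^r.$$
Its derivatives of order at most $r$ are bounded by
$$Cb_0\sum_j2^{-(r-n)(J-j)}\omega_j^{-r}\le Cb_0.$$
Fix $b_0$ so that this is at most $\frac14$.

Call a dyadic interval of length $h$ *good* if, for every $j$, its middle half is farther than $\omega_j2^{-j}$ from $2^{-j}\mathbb Z$. If this fails for some $j$, then $h/4\le\omega_j2^{-j}$, and the whole interval lies within $4\omega_j2^{-j}$ of that lattice. The intervals that are not good therefore have total length at most $8\sum_j\omega_j\le1/(2n)$.

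Fix a layer, with middle $\{\alpha_1=a\}$. At least $2N$ of its cubes have good projections on all of the last $n$ axes. For each such cube $Q$, the function $\psi$ equals a constant $\psi_Q$ on the support of $u_Q$. These constants are distinct integer multiples of $\Delta$.

With independent fair bits $\sigma_Q\in\{0,1\}$ indexed by these cubes, let
$$f_\sigma=f_a+\psi+\sum_Q\sigma_Qu_Q\in\mathcal T_k.$$
Then $\mu_{f_\sigma}=\mu_{f_a+\psi}+\sum_Q\sigma_Q\nu_Q$, where $\nu_Q$ is the translate by $\psi_Q$ of the single measure $\nu_0=\mu_{f_a+u_Q}-\mu_{f_a}$. By (E.4), $\|\nu_0\|\ge ch^n\delta^{1/k}$.

Write $\nu_0=\nu'+\nu''$, where $\nu'$ comes from the inputs with $|f_a|\le\Delta/4$. If $\delta\le\Delta/4$, then $\nu'$ is supported in $[-\Delta/4,\Delta/2]$, so its translates by the $\psi_Q$ have disjoint supports.

To bound $\nu''$, take a line parallel to the first axis, and use the variable $y=f_a$ on each side of $a$. Where $|y|>\Delta/4$, the density of $y$ is monotone and at most $C\Delta^{1/k-1}$. The perturbation has norm $\|\cdot\|_*$ at most $C\delta$. Hence (A.1) gives
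$$\|\nu''\|\le Ch^n\delta\Delta^{1/k-1}\le C(b/b_0)^{1-1/k}\|\nu_0\|.$$
Choose $b\le b_0/4$ so small that this is at most $\|\nu_0\|/4$. For any real numbers $a_Q$, we then have
$$\Big\|\sum_Qa_Q\nu_Q\Big\|\ge\big(\|\nu'\|-\|\nu''\|\big)\sum_Q|a_Q|\ge\tfrac12\|\nu_0\|\sum_Q|a_Q|. \tag{E.5}$$

Fix the random seed of a method, and reveal $\sigma_Q$ to it whenever it samples the support of $u_Q$. At least $N$ bits remain unrevealed. Conditionally on what has been revealed, they are independent and fair.

Two conditionally independent copies of $\sigma$ produce the same output and differ, on average, in at least $N/2$ bits. By (E.5) and the triangle inequality, the conditional expected error is at least
$$N\|\nu_0\|/8\ge ch^{r/k}.$$
Averaging over the revealed bits and the seed proves that $E_N^{\rm ran}\ge cN^{-r/(k(d-1))}$. ∎
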